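# The Minimax Cost of Context-Dependent Support Deficiency in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much online exploration is needed to repair logged data with deficient support. For disjoint linear contextual bandits, Tran-The et al. (2021) obtain regret of order $\epsilon T+\sqrt{kT}$, where $\epsilon$ is the error of the offline estimates and $k$ is the number of actions not learned offline. Deficiency depends on the context, however. A logging policy may omit only $m\ll k$ actions at an average context and still omit each of the $k$ actions somewhere. We show that $k$ can be replaced by $m$ when $\epsilon=0$, and that no algorithm achieves this replacement in general. In dimension $d$, inexact estimates introduce the additional term

$$\min\{\epsilon\sqrt d\,T,\ (\epsilon^2dkm)^{1/4}T^{3/4},\ \sqrt{dkT}\}.$$

This term is present even when rewards are exactly linear and each context has one unsupported action. Our lower and upper bounds match up to logarithmic factors for all parameter values and every budget of reward calls. We also find the minimax regret when the log is unlimited but the model is misspecified, and we prove that optimistic algorithms are suboptimal by a factor of nearly $d^{1/4}$.

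## 1 Introduction

A recommender system or search engine usually starts with a log of past contexts, actions and rewards. The policy that produced the log rarely tried everything, because filters and ranking rules removed some actions for each user. Inverse propensity score (IPS) estimators say nothing about the removed context-action pairs. A regression model can extrapolate to them, but its errors may grow in the process (Sachdeva et al., 2020).

Tran-The et al. (2021) proposed to repair this *support deficiency* by online exploration. In their model each of $K$ actions has its own linear reward function, and $L$ of these functions have been learned offline to accuracy $\epsilon$. Their $\epsilon$-mOFUL algorithm calls the reward function only for the other $k=K-L$ actions. Suppressing the dimension and logarithms, its regret is $O(\epsilon T+\sqrt{kT})$.

That work defines deficiency separately at each context, and its experiments vary the average number $m$ of unsupported actions. Its regret bound does not involve $m$. The difference can be large. If the logging policy drops one item for each user, and different users lose different items, then $m=1$ while $k$ can equal $K$. Only one reward is missing in each round, so one may hope for regret $\epsilon T+\sqrt{dmT}$.

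In this paper, we determine how far the bound can be moved in this direction. Our contributions are the following:

- We prove lower bounds for all learners with a budget of reward calls. They rule out the hoped-for rate and exhibit a $T^{3/4}$ regime that depends on both $k$ and $m$ (Section 4.1).
- We show that optimistic learners, including $\epsilon$-mOFUL, lose a further polynomial factor (Section 4.2).
- We give an algorithm that matches the lower bounds up to logarithms. For $\epsilon=0$ its regret is $\tilde O(\sqrt{dmT})$, even if every action is unsupported somewhere (Section 5).
- We work out the case of one unsupported action per context, which already has five regimes (Section 6).

## 2 Related Works

Offline data have been used to speed up online linear bandits in several ways. Tennenholtz et al. (2021) reduce the dimension using exact linear constraints on each action's parameter. Chandak et al. (2026) give upper and lower bounds in terms of the offline design. Cheung and Lyu (2024) allow biased logs in multi-armed bandits, and Han et al. (2026) and Zhou et al. (2026) allow a shift in the linear parameter. Efroni et al. (2021) show that a budget of $B$ rewards leads to regret scaling as $T/\sqrt B$. To our knowledge, the minimax regret in terms of per-context deficiency and error on the supported pairs has not been determined.

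Our lower bound is closest to those of Du et al. (2020) and Lattimore et al. (2020). They use nearly orthogonal vectors to amplify misspecification by about $\sqrt d$, and we borrow this device. Their learner must search many actions in one context. Ours may face a single unknown action per context, and we find how the amplification decays with the number of calls. A $T^{3/4}$ rate also appears in the dimension-free model of Abe and Long (1999). There it comes from a bound on the parameter norm, whereas here it comes from the error on the supported pairs.

Our algorithm combines EXP4 (Auer et al., 2002) with the elliptical potential argument (Abbasi-Yadkori et al., 2011). Keeping the design independent of the regression noise follows Auer (2002), and using bonuses to build a design for future contexts follows Zanette et al. (2021). Paying for a shifted Gaussian by its relative entropy is the PAC-Bayes margin argument of Langford and Shawe-Taylor (2002).

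## 3 Problem Setting

### 3.1 Contextual Bandit

The action set is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. In each round $t=1,\dots,T$:

1. A context $x_t$ is drawn independently from a distribution $P$ on a subset $\mathcal X$ of the unit ball of $\mathbb R^d$.
2. The learner chooses $a_t\in\mathcal A$ and decides whether to make a *reward call*.
3. If it makes a call, it observes a fresh reward $y_t\in[-1,1]$ whose law depends only on $(x_t,a_t)$ and whose mean is $r(x_t,a_t)$.

#### 3.1.1 Performance Measure

The learner may make at most $B$ calls, where $1\le B\le T$. Its regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a r(x_t,a)-r(x_t,a_t)\Big).$$

For a class $\mathfrak C$ of instances, $R^*(\mathfrak C)$ is the infimum over learners of the worst-case regret on $\mathfrak C$. The letters $c$ and $C$ denote positive universal constants, and $[n]=\{1,\dots,n\}$.

### 3.2 Support Deficiency

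Let $\mu$ be the logging policy and $\mathcal U(x)=\{a:\mu(a|x)=0\}$. A pair $(x,a)$ is *supported* if $a\notin\mathcal U(x)$. We allow $\mathcal U(x)=\mathcal A$ to represent the absence of a log. A known, possibly empty set $\mathcal L$ of $L$ actions is supported at every context. We put $k=K-L$ and assume

$$\mathbb E_{x\sim P}|\mathcal U(x)|\le m$$

for an integer $1\le m\le k$. In the notation of Tran-The et al., the left side is $Kn^{UA}$.

Offline learning supplies an estimate $\hat r(x,a)\in[-1,1]$ for each supported pair. The learner sees $\mathcal U(x_t)$ and $\hat r(x_t,\cdot)$ together with $x_t$. It knows $m$ and an error level $\epsilon\in[0,1]$.

**Definition 1.** In both classes below there are unknown vectors $\theta_a$ with $\|\theta_a\|\le\sqrt d$.

- *Estimated rewards*, $\mathfrak E$: $r(x,a)=\langle x,\theta_a\rangle$ for all pairs, and $|\hat r-r|\le\epsilon$ on supported pairs.
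- *Misspecified rewards*, $\mathfrak M$: $|r(x,a)-\langle x,\theta_a\rangle|\le\epsilon$ for all pairs, and $\hat r=r$ on supported pairs.

The information used by $\epsilon$-mOFUL corresponds to $\mathfrak E$ with $\mathcal U(x)=\mathcal A\setminus\mathcal L$. The class $\mathfrak M$ describes an unlimited log and an imperfect model. Our rates are expressed through

$$\psi_z(m,n)=\min\Big\{z\sqrt d,\ \Big(\frac{z^2dkm}{n}\Big)^{1/4}\Big\},\qquad \rho_z(m,n)=z+\sqrt{\frac{dm}{n}}+\psi_z(m,n),$$

and

$$\rho_{\mathfrak M}=\min\{1,\rho_\epsilon(m,B)\},\qquad \rho_{\mathfrak E}=\min\Big\{1,\ \sqrt{\frac{dK}{B}},\ \epsilon+\sqrt{\frac{dk}{B}},\ \rho_\epsilon(m,B)\Big\}.$$

## 4 Lower Bounds

This section gives the limits on any improvement. The proofs of all results are in the Supplementary Material.

### 4.1 Arbitrary Learners

**Theorem 1.** *For all parameter values and for $\mathfrak C\in\{\mathfrak E,\mathfrak M\}$,*

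$$R^*(\mathfrak C)\ge \frac{c\,T\rho_{\mathfrak C}}{\sqrt{\log(3K)}}.$$

*This holds even if $|\mathcal U(x)|\le m$ at every context, the learner knows $P$, $\mu$ and $\hat r$ in advance, and it may call supported pairs.*

**Remark 1.** In the main construction, each action has a few hidden contexts at which its reward is $\pm\Delta$, with $\Delta\gg\epsilon$. The action is unsupported at these contexts. Near-orthogonality keeps its reward within $\epsilon$ of zero everywhere else. Up to logarithms, one action can hide $d\epsilon^2/\Delta^2$ such contexts, and locating each takes $m/\Delta^2$ calls. Equating the total over $k$ actions with $B$ gives the fourth root in $\psi$.

**Remark 2.** In the hard families for $\mathfrak M$, the law of the log is the same for all instances. That bound therefore also holds for a learner that reads a raw log of any size. The bound for $\mathfrak E$ concerns learners that receive the log through its estimates, as $\epsilon$-mOFUL does.

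### 4.2 Optimistic Learners

Call a learner *optimistic* if it always chooses an action with the largest index and its indices have two properties:

1. Each $a\in\mathcal L$ has index at most $\hat r(x_t,a)+\epsilon$.
2. On every instance of $\mathfrak E$, with probability at least $3/4$, every $a\in\mathcal U(x_t)$ has index at least $r(x_t,a)$ in all rounds.

This covers $\epsilon$-mOFUL with any valid confidence sets, however tightly they use the offline estimates.

**Theorem 2.** *Let $m=L=1$, $B=T$, $d>1+16\log(3T)$, $0<\epsilon\le1/\sqrt d$ and $k\le T\le k/(64\epsilon^2)$. Every optimistic learner has, on some instance of $\mathfrak E$,*

$$R_T\ge\frac{\epsilon T}{16}\sqrt{\frac{d-1}{\log(3T)}}.$$

**Remark 3.** Take $T$ of order $k/\epsilon^2$ and $k\ge\sqrt d$. Theorem 3 below gives regret $\tilde O(\epsilon d^{1/4}T)$. Optimism thus loses a factor $d^{1/4}$, up to logarithms.

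## 5 Policy Learning Algorithm

### 5.1 LS-EXP4 Algorithm

Suppose first that $|\mathcal U(x)|\le m$ for every $x$. We fit each action by weighted least squares, using both reward calls and offline estimates as data. The fit has a random error and a bias. Confidence widths control the random error. To correct the bias, we run EXP4 with IPS estimates over Gaussian perturbations of the fit.

Let $a^+(x)$ maximize $\hat r(x,\cdot)$ over the supported actions. Put $\mathcal A(x)=\mathcal U(x)\cup\{a^+(x)\}$, omitting $a^+(x)$ if no action is supported. Ties are broken by a fixed order. Given a fit $(\bar\theta_a,\bar V_a)_{a\notin\mathcal L}$ and a perturbation $b=(b_a)_{a\notin\mathcal L}$, define

$$f_b(x,a)=\begin{cases}\max\{-1,\ \langle x,\bar\theta_a+b_a\rangle-\beta\|x\|_{\bar V_a^{-1}}\},&a\in\mathcal U(x),\\ \hat r(x,a),&a=a^+(x).\end{cases}$$

---

**Algorithm 1: LS-EXP4**

**Input:** $z\in(0,1]$, $m$, $B$, $\mathcal L$. Set $\Lambda=\log(2dKB)$, $\beta=4\sqrt\Lambda$, $\gamma=1/(dk)$, $\bar\theta_a=0$ and $\bar V_a=\gamma I$.

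**For** epochs $n=1,2,4,\dots$:

1. Set $\psi_n=\psi_z(m,n)$, $\rho_n=\rho_z(m,n)$, $\eta=d/(n\psi_n^2)$ and $\nu=\rho_n/m$. If $\psi_n=z\sqrt d$, the epoch has *type I* and $\omega_j=1/(1+z^2j)$. Otherwise it has *type II* and $\omega_j=\min\{1,k\eta\}$ for all $j\ge1$.
2. For each $a\notin\mathcal L$, set
$$V_a=\gamma I+\eta\sum_{i<n:\,a\notin\mathcal U(x_i)}x_ix_i^\top,\qquad w_a=\eta\sum_{i<n:\,a\notin\mathcal U(x_i)}\hat r(x_i,a)\,x_i.$$
Set $Q=\bigotimes_{a\notin\mathcal L}\mathcal N(0,\bar V_a^{-1})$.
3. **For** $t=n,\dots,2n-1$:
   - Receive $x_t$. Put $u_t(a)=\min\{1,\beta\|x_t\|_{V_a^{-1}}\}$ for $a\in\mathcal U(x_t)$, and $u_t(a)=0$ otherwise.
   - Let $a_t(b)$ maximize $f_b(x_t,a)+4u_t(a)$ over $\mathcal A(x_t)$. Draw $b\sim Q$ and choose $a_t=a_t(b)$. Put $p_t=Q\{b':a_t(b')=a_t\}$.
   - If $a_t\in\mathcal U(x_t)$, make a call and set $\tilde y_t=y_t$. Otherwise set $\tilde y_t=\hat r(x_t,a_t)$.
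   - Toss a fair coin. On *heads*, multiply the density of $Q$ by $e^{-\nu\hat\ell_t(b)}$ and normalize, where
   $$\hat\ell_t(b)=\frac{2\,(5-\tilde y_t-4u_t(a_t))}{p_t}\,\mathbf 1\{a_t(b)=a_t\}.$$
   - On *tails*, put $\hat\ell_t=0$. If a call was made, it is a *regression call*. If it is the $j$-th such call for $a_t$ in this epoch, add $\omega_jx_tx_t^\top$ to $V_{a_t}$ and $\omega_jy_tx_t$ to $w_{a_t}$.
4. Set $\bar V_a=V_a$ and $\bar\theta_a=V_a^{-1}w_a$ for all $a\notin\mathcal L$.

---

### 5.2 Average Deficiency and Limited Reward Calls

To handle a bound on $\mathbb E|\mathcal U(x)|$ alone, put $m_j=\min\{2^jm,k\}$ for $0\le j\le\lceil\log_2(k/m)\rceil$. Run one copy of Algorithm 1 for each $m_j$, with error input $\max\{z,1/B\}$. Send each context to the first copy for which $|\mathcal U(x)|\le m_j$.

After round $B$, make no more calls. In each later round, draw $t\in[B]$ uniformly and apply the decision rule of round $t$ to the current context.

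**Theorem 3.** *Let $z\in[0,1]$, and let $|\hat r-r|\le\epsilon$ on supported pairs. Suppose that each $a\notin\mathcal L$ has a vector $\theta_a$ with $\|\theta_a\|\le\sqrt d$ such that $\langle x,\theta_a\rangle$ is within $z$ of $r(x,a)$ for all $x$, and within $z$ of $\hat r(x,a)$ whenever $(x,a)$ is supported. Then this procedure makes at most $B$ calls, all at unsupported pairs, and*

$$R_T\le 2\epsilon T+C\Lambda^2\,T\rho_z(m,B).$$

*Consequently, for $\mathfrak C\in\{\mathfrak E,\mathfrak M\}$,*

$$\frac{c\,T\rho_{\mathfrak C}}{\sqrt{\log(3K)}}\ \le\ R^*(\mathfrak C)\ \le\ C\,T\rho_{\mathfrak C}\log^2(2dKB).$$

**Remark 4.** In $\rho_{\mathfrak E}$, the entry $\sqrt{dK/B}$ corresponds to ignoring the log. The entry $\epsilon+\sqrt{dk/B}$ is the rate of Tran-The et al. with the optimal power of $d$. The entry $\rho_\epsilon(m,B)$ is what the context-dependent support adds. By Theorem 1, no further polynomial gain is possible in these parameters.

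**Remark 5.** For $\epsilon=0$ the minimax regret is $\tilde\Theta(T\min\{1,\sqrt{dm/B}\})$. To see why $k$ disappears, suppose $|\mathcal U(x)|\le m$ everywhere and choose a basis of the span of $\mathcal X$ among the contexts. At most $dm$ rewards are unknown on this basis, and they determine all the others. Lemma 3 is a version of this count that tolerates errors.

**Remark 6.** With $m=k=K$ and $B=T$, the result for $\mathfrak M$ also gives the minimax regret of the misspecified disjoint model without a log. Up to logarithms and truncation at $T$, it is $\sqrt{dKT}+\epsilon T+\min\{\epsilon\sqrt d\,T,\sqrt{\epsilon K}\,d^{1/4}T^{3/4}\}$.

## 6 Example: One Unsupported Action per Context

Take $m=1$, $B=T$, $k\ge d$ and $0<\epsilon\le1/\sqrt d$. Evaluating $\rho_{\mathfrak E}$ gives the following minimax regret, up to logarithms.

| Horizon | $R^*(\mathfrak E)$ |
|---|---|
| $d\le T\le 1/\epsilon^2$ | $\sqrt{dT}$ |
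| $1/\epsilon^2\le T\le k/(d\epsilon^2)$ | $\epsilon\sqrt d\,T$ |
| $k/(d\epsilon^2)\le T\le dk/\epsilon^2$ | $(\epsilon^2dk)^{1/4}T^{3/4}$ |
| $dk/\epsilon^2\le T\le dK/\epsilon^2$ | $\epsilon T$ |
| $T\ge dK/\epsilon^2$ | $\sqrt{dKT}$ |

In the first row, the rate is smaller than $\epsilon T+\sqrt{dkT}$ by a factor $\sqrt k$. At the end of the second row, when $k\ge d^2$, it is larger than the hoped-for $\epsilon T+\sqrt{dT}$ by a factor $\sqrt d$. For $\mathfrak M$ the table is the same, except that the fourth row extends to all larger $T$.

## 7 Conclusion

We found the minimax regret of online exploration under context-dependent support deficiency, up to logarithms. With exact offline rewards and an exact model, it is governed by the average number of unsupported actions. With errors, the number of actions that are unsupported somewhere returns through a fourth root, and optimism no longer attains the best rate. Our algorithm needs the error level, and we do not claim that it is computationally efficient. An efficient algorithm and the exact logarithmic factors remain open.

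# Supplementary Material

## A Proof of Theorem 1

All rewards in Sections A and B take values $\pm1$. The relative entropy of a fair sign with respect to a sign of mean $v$ is

$$-\tfrac12\log(1-v^2)\le v^2\qquad\text{for }|v|\le\tfrac12. \tag{1}$$

We begin with a standard fact.

**Lemma 1.** *For all $M,p\ge1$ there are $M$ unit vectors in $\mathbb R^p$ whose pairwise inner products have absolute value at most $2\sqrt{\log(3M)/p}$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair fails with probability at most $2/(3M)^2$. A union bound finishes the proof. ∎

An *$(N,h,\Delta,\lambda)$-family* is a family of instances with the following structure.

- $P$ is uniform on $N$ contexts. The objects $P$, $\mu$ and $\hat r$ are common to the family.
- There are $N$ disjoint sets $D_1,\dots,D_N$ of context-action pairs. Each $D_i$ contains $h$ distinct *candidates* $q_{i,1},\dots,q_{i,h}$. Every context occurs in exactly $h$ candidates overall.
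- An instance is specified by labels $(s_i,j_i)\in\{\pm1\}\times[h]$ for $i\in[N]$. The pair $q_{i,j_i}$ is a *needle* and has mean reward $s_i\Delta$.
- The other means on $D_i$ depend only on $(s_i,j_i)$ and have absolute value at most $\lambda$. Means outside $\bigcup_iD_i$ are zero.
- In every instance, every context has an action that does not form a needle with it.

**Lemma 2.** *Let $c_1=2^{-11}$. If $\Delta\le1/2$, $\lambda\le\Delta/24$ and $B(\Delta^2/h+\lambda^2)\le c_1N$, then every learner has regret at least $\Delta T/8$ on some instance of the family.*

*Proof.* Draw the labels independently and uniformly. It suffices to bound the average regret of a deterministic learner.

Suppose a context occurs in $h_i$ candidates of $D_i$. It has a positive needle with probability $1-\prod_i(1-h_i/(2h))\ge1-e^{-1/2}>1/3$. Its best mean is always at least $-\lambda$. Hence the expected optimal reward per round is at least $\Delta/3-\lambda$.

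Let $\bar\pi(x,a)\in[0,1]$ be the fraction of rounds in which the learner, given its history, would choose $a$ if shown $x$. Each new context is independent of the history and the labels. So the learner's expected reward per round is at most

$$\lambda+\frac{\Delta}{N}\sum_{i=1}^N\mathbb E\big[s_i\,\bar\pi(q_{i,j_i})\big]. \tag{2}$$

Let $N_i$ count the calls in $D_i$, and put $n_0=16B/N$. Since $\sum_iN_i\le B$, we have $\sum_i\Pr(N_i>n_0)\le N/16$.

Fix $i$ and all labels other than the $i$-th. For a label $\zeta=(s,j)$, let $\mathbb P_\zeta$ be the law of the interaction in which the first $\lfloor n_0\rfloor$ calls in $D_i$ are answered according to $\zeta$, and later calls in $D_i$ are answered by fair signs. Let $\mathbb P_0$ be the law in which all calls in $D_i$ are answered by fair signs. On the event $\{N_i\le n_0\}$, the law $\mathbb P_\zeta$ agrees with the true law under $\zeta$.

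For each pair in $D_i$, the average over $\zeta$ of its squared mean is at most $\Delta^2/h+\lambda^2$. The chain rule and (1) give

$$\operatorname{avg}_\zeta\mathrm{KL}(\mathbb P_0\|\mathbb P_\zeta)\le n_0(\Delta^2/h+\lambda^2)\le16c_1.$$

The variable $g_\zeta=s\,\bar\pi(q_{i,j})\mathbf 1\{N_i\le n_0\}$ lies in an interval of length one. Also $\operatorname{avg}_\zeta g_\zeta=0$ on every trajectory, because the two signs cancel. By the inequalities of Pinsker and Jensen,

$$\operatorname{avg}_\zeta\mathbb E_\zeta g_\zeta\le\sqrt{8c_1}=1/16.$$

Therefore (2) is at most $\lambda+\Delta/8$. The regret per round is at least $\Delta/3-2\lambda-\Delta/8\ge\Delta/8$. ∎

We now construct the families. Number the actions so that $\mathcal L=\{k+1,\dots,K\}$, and put $m'=\min\{m,K-1\}\ge m/2$. In every family $\hat r=0$, and $\mu$ is uniform on the supported actions.

**Step 1: the term $\sqrt{dm/B}$.** Use the standard basis $e_1,\dots,e_d$ as contexts, with $\mathcal U(x)=[m']$. For $h\le K$, let $D_i=\{e_i\}\times[h]$ with all its pairs as candidates, and set

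$$\theta_a=\Delta\sum_{i:\,j_i=a}s_ie_i.$$

With linear rewards, this is a $(d,h,\Delta,0)$-family. For $h=m'$ the estimate $\hat r$ is exact, so the family lies in both classes. Lemma 2 with $\Delta=\min\{1/2,\sqrt{c_1dm'/B}\}$ gives

$$R^*(\mathfrak C)\ge cT\min\{1,\sqrt{dm/B}\}. \tag{3}$$

**Step 2: the term $\epsilon$.** For $\mathfrak E$, use the family of Step 1 with $h=K$ and $\Delta=\min\{\epsilon/2,\sqrt{c_1dK/B}\}$. Then $\hat r$ is $\epsilon$-accurate.

For $\mathfrak M$, take $N\ge B/c_1$ distinct contexts, $\mathcal U(x)=\{1\}$ and all $\theta_a=0$. Let each $D_i$ consist of the $i$-th context paired with action 1. Take $h=1$, $\Delta=\epsilon/2$ and $\lambda=0$. Lemma 2 gives

$$R^*(\mathfrak E)\ge cT\min\{\epsilon,\sqrt{dK/B}\},\qquad R^*(\mathfrak M)\ge c\,\epsilon T. \tag{4}$$

**Step 3: the term $\psi$.** Put $\ell=\log(3K)\ge1$ and

$$\phi_{\mathfrak M}=\min\{1,\psi_\epsilon(m,B)\},\qquad\phi_{\mathfrak E}=\min\{\phi_{\mathfrak M},\sqrt{dk/B}\},\qquad\Delta=2^{-9}\phi_{\mathfrak C}/\sqrt\ell.$$

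We claim that

$$R^*(\mathfrak C)\ge c\,\Delta T. \tag{5}$$

If $\Delta\le24\epsilon$, this follows from (4), using $\Delta\le\sqrt{dK/B}$ in the case of $\mathfrak E$. So assume $\Delta>24\epsilon$, which forces $\epsilon>0$.

Let $p=\lceil4\ell\Delta^2/\epsilon^2\rceil\le5\ell\Delta^2/\epsilon^2$. Since $\phi_{\mathfrak C}\le\epsilon\sqrt d$, we have $p\le d$. Choose $H=\lfloor d/p\rfloor\ge d/(2p)$ disjoint blocks of $p$ coordinates. Put $k'=m'\lfloor k/m'\rfloor\ge k/2$. Partition $[k']$ into groups of size $m'$, and let $\mathcal G(a)$ be the group containing $a$.

By Lemma 1, block $i$ contains unit vectors $x_{i,1},\dots,x_{i,k'}$ whose pairwise inner products are at most $\epsilon/\Delta$ in absolute value. These are the contexts. Their number is

$$N=Hk'\ge\frac{dk\epsilon^2}{20\,\ell\Delta^2}. \tag{6}$$

Set $\mathcal U(x_{i,j})=\mathcal G(j)$. For $(i,a)\in[H]\times[k']$, let

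$$D_{i,a}=\{(x_{i,j},a):j\in[k']\},$$

with the pairs having $j\in\mathcal G(a)$ as candidates. The candidates are exactly the unsupported pairs. Each context occurs in $m'\le K-1$ of them.

Given labels $(s_{i,a},j_{i,a})\in\{\pm1\}\times\mathcal G(a)$, define

$$\theta_a=\Delta\sum_{i=1}^Hs_{i,a}\,x_{i,j_{i,a}}\quad(a\le k'),\qquad\theta_a=0\quad(a>k').$$

Then $\|\theta_a\|\le\sqrt d$. The value $\langle x,\theta_a\rangle$ equals $s_{i,a}\Delta$ at the needle of $D_{i,a}$. At the other pairs of $D_{i,a}$ it depends only on that set's label and has absolute value at most $\epsilon$.

For $\mathfrak E$, take these linear functions as the means, so $\lambda=\epsilon$. For $\mathfrak M$, keep the means at the needles and set all other means to zero, so $\lambda=0$. Since all needles are unsupported, each choice gives an $(N,m',\Delta,\lambda)$-family in the required class.

By (6), $m'\ge m/2$ and the definition of $\Delta$,

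$$\frac{B\Delta^2}{m'N}\le\frac{40\,\ell B\Delta^4}{\epsilon^2dkm}\le40\cdot2^{-36}\le\frac{c_1}{2}.$$

For $\mathfrak E$ we also have

$$\frac{B\epsilon^2}{N}\le\frac{20\,\ell B\Delta^2}{dk}\le20\cdot2^{-18}\le\frac{c_1}{2}.$$

Lemma 2 now proves (5).

**Step 4: combining the bounds.** From the definitions,

$$\rho_{\mathfrak M}\le\min\{1,\sqrt{dm/B}\}+\epsilon+\phi_{\mathfrak M},$$

$$\rho_{\mathfrak E}\le\min\{1,\sqrt{dm/B}\}+\min\{\epsilon,\sqrt{dK/B}\}+\phi_{\mathfrak E}.$$

The theorem follows from (3), (4) and (5). ∎

## B Proof of Theorem 2

Put $\kappa=2\sqrt{\log(3T)/(d-1)}<1/2$ and $\Delta=\epsilon/\kappa$, so that $2\epsilon<\Delta\le1/2$. Lemma 1 gives unit vectors $v_1,\dots,v_T\in\mathbb R^{d-1}$ with $|\langle v_i,v_j\rangle|\le\kappa$ for $i\ne j$.

Let $P$ be uniform on the points $x^{(i)}=(1,v_i)/\sqrt2$. Let $\mathcal U(x^{(i)})=\{\alpha_i\}$, where $\alpha_i\in[k]$ is congruent to $i$ modulo $k$. Let $\mathcal L=\{K\}$.

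In instance $0$, take $\theta_K=(\Delta/\sqrt2,0)$ and $\theta_a=0$ for $a\le k$. Action $K$ then has mean $\Delta/2$, and all other actions have mean zero. Let $\hat r$ equal these means. Instance $i\in[T]$ differs only in that $\theta_{\alpha_i}=(0,\sqrt2\Delta v_i)$. Action $\alpha_i$ then has mean $\Delta$ at $x^{(i)}$, and mean at most $\epsilon$ in absolute value elsewhere. All these instances belong to $\mathfrak E$.

Let $E_i$ be the event that $x^{(i)}$ occurs and that, at its first occurrence, the index of $\alpha_i$ is below $\Delta$. Optimism gives $\mathbb P_i(E_i)\le1/4$.

Let $n_a$ be the expected number of calls to action $a$ in instance $0$. The event $E_i$ is determined before any reward at $x^{(i)}$ is observed. Apply (1), the chain rule and Pinsker's inequality to the interaction stopped at that point. This gives

$$\mathbb P_0(E_i)\le\tfrac14+\epsilon\sqrt{n_{\alpha_i}/2}.$$

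Since $\sum_an_a\le T$, the average of $n_{\alpha_i}$ over $i$ is at most $\lceil T/k\rceil\le2T/k$. The average of $\mathbb P_0(E_i)$ is therefore at most $1/4+\epsilon\sqrt{T/k}\le3/8$.

Each $x^{(i)}$ occurs with probability at least $1-1/e>5/8$. So in instance $0$, the expected number of rounds in which the unsupported action has index at least $\Delta$ is at least $T/4$. The index of action $K$ is at most $\Delta/2+\epsilon<\Delta$, so it is not chosen in these rounds. Each of them costs $\Delta/2$. Hence $R_T\ge\Delta T/8$, which is the claimed bound. ∎

## C Proof of Theorem 3

We first analyze one copy of Algorithm 1, assuming $z>0$ and $|\mathcal U(x)|\le m\le k$ everywhere. We consider epochs $n\le B$ and run each to its end for the purpose of analysis. We use the following elementary facts:

$$\Lambda\ge1,\qquad\log(1+n/\gamma)\le\Lambda,\qquad n\rho_n\ge1,\qquad n\rho_n^2\text{ is nondecreasing in }n.$$

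### C.1 Bounding the Widths

Fix an epoch $n$. Let $V_a^0$ and $V_a^1$ be the values of $V_a$ at its start and end, and put $\Gamma_a=\log(\det V_a^1/\det V_a^0)$.

**Lemma 3.** *Each $\Gamma_a$ is at most $d\Lambda$, and*

$$\mathbb E\sum_{a\notin\mathcal L}\Gamma_a\le4dm\Lambda+4\omega_1n\psi_n^2.$$

*Proof.* The first claim follows from $V_a^0\succeq\gamma I$ and $V_a^1-V_a^0\preceq nI$. For the second, put

$$G=\frac\gamma\eta I+\sum_{i<n}x_ix_i^\top,\qquad M_a=\sum_{i<n:\,a\in\mathcal U(x_i)}G^{-1/2}x_ix_i^\top G^{-1/2}.$$

Then $V_a^0=\eta G^{1/2}(I-M_a)G^{1/2}$, and

$$\sum_a\operatorname{tr}M_a=\sum_{i<n}|\mathcal U(x_i)|\,\|x_i\|^2_{G^{-1}}\le md.$$

Let $h_a$ count the eigenvalues of $M_a$ above $1/2$. Then $\sum_ah_a\le2md$. Split $(I-M_a)^{-1}$ between the corresponding eigenvectors and the remaining ones. This gives $(V_a^0)^{-1}=F_a+F'_a$ with

$$0\preceq F_a,F_a'\preceq I/\gamma,\qquad\operatorname{rank}F_a=h_a,\qquad F'_a\preceq(2/\eta)G^{-1}.$$

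Let $v_j$ be $\sqrt{\omega_j}$ times the context of the $j$-th regression call of $a$, and let $Y$ have rows $v_j^\top$. For positive semidefinite $A,A'$ we have $\det(I+A+A')\le\det(I+A)\det(I+A')$. Together with Hadamard's inequality, this yields

$$\Gamma_a=\log\det\big(I+Y(F_a+F_a')Y^\top\big)\le h_a\Lambda+\sum_j\log(1+v_j^\top F'_av_j).$$

Suppose $v_j$ comes from round $t$, and put $g_t=\|x_t\|^2_{G^{-1}}$. Since $\omega_j\le\omega_1\le1$, we have $v_j^\top F'_av_j\le\min\{2\omega_1g_t/\eta,\,1/\gamma\}$. Use the first bound when $g_t\le1$ and the second when $g_t>1$ to obtain

$$\log(1+v_j^\top F'_av_j)\le\Big(\frac{4\omega_1}{\eta}+2\Lambda\Big)\frac{g_t}{1+g_t}.$$

Now $g_t/(1+g_t)=x_t^\top(G+x_tx_t^\top)^{-1}x_t$. The $n$ vectors $x_1,\dots,x_{n-1},x_t$ are exchangeable, and the values of this quadratic form on them sum to at most $d$. Thus $\mathbb E[g_t/(1+g_t)]\le d/n$.

Each of the $n$ rounds contributes to at most one action. Therefore

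$$\mathbb E\sum_a\Gamma_a\le2md\Lambda+2d\Lambda+4\omega_1d/\eta.$$

Since $d/\eta=n\psi_n^2$, the lemma follows. ∎

**Lemma 4.** $\mathbb E\sum_{t=n}^{2n-1}u_t(a_t)\le46\Lambda\,n\rho_n$.

*Proof.* The coin is independent of $u_t(a_t)$, and $u_t(a_t)=0$ in rounds without a call. So the expectation is twice that of the sum over regression calls.

At the $j$-th regression call of $a$, put $\sigma_j=\omega_j\|x_t\|^2_{V_a^{-1}}$, evaluated before the update. The matrix determinant lemma gives $\sum_j\log(1+\sigma_j)=\Gamma_a$. Moreover,

$$u_t(a)^2\le\frac{\beta^2}{\omega_j}\min\{1,\sigma_j\}\le\frac{2\beta^2}{\omega_j}\log(1+\sigma_j).$$

Let $n_a$ be the number of regression calls of $a$, so $\sum_an_a\le n$. By Cauchy–Schwarz, the expectation in the lemma is at most $2\sqrt2\,\beta\,\mathbb EZ$, where

$$Z=\sum_a\Big(\Gamma_a\sum_{j\le n_a}\omega_j^{-1}\Big)^{1/2}.$$

*Type I.* Here $\sum_{j\le n_a}\omega_j^{-1}\le n_a+z^2n_a^2$. Hence $Z\le(n\sum_a\Gamma_a)^{1/2}+zn\sqrt{d\Lambda}$. Lemma 3, Jensen's inequality and $z\sqrt d=\psi_n$ give

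$$\mathbb EZ\le2\sqrt{dmn\Lambda}+2n\psi_n+n\psi_n\sqrt\Lambda\le4\sqrt\Lambda\,n\rho_n.$$

*Type II.* All weights equal $\omega_1$, so $Z\le(n\sum_a\Gamma_a/\omega_1)^{1/2}$. We have $1/\omega_1\le1+n\psi_n^2/(dk)$ and $m\le k$. Thus

$$\mathbb EZ\le2\sqrt{dmn\Lambda/\omega_1}+2n\psi_n\le2\sqrt{\Lambda(dmn+n^2\psi_n^2)}+2n\psi_n\le4\sqrt\Lambda\,n\rho_n.$$

Finally, $2\sqrt2\,\beta\cdot4\sqrt\Lambda=32\sqrt2\,\Lambda\le46\Lambda$. ∎

### C.2 Correcting the Bias

For $a\in\mathcal A(x)$, let $\tilde r(x,a)$ equal $r(x,a)$ if $a\in\mathcal U(x)$, and $\hat r(x,a)$ otherwise.

Fix an epoch $n\ge2$. It uses the fit $(\bar\theta,\bar V)$ from epoch $n'=n/2$. Put $\bar u(x,a)=\min\{1,\beta\|x\|_{\bar V_a^{-1}}\}$ for $a\in\mathcal U(x)$, and $\bar u(x,a)=0$ otherwise. Let $Q_t$ be the value of $Q$ at the start of round $t$.

**Lemma 5.** *There is a distribution $Q^*$, determined by the instance and the history before epoch $n$, with $\mathrm{KL}(Q^*\|Q_n)\le n\rho_n^2/m$ and the following property. Let $b\sim Q^*$, and let $x\sim P$ be independent of $b$ and that history. With probability at least $1-1/B$ over the history, $b$ and $x$, every $a\in\mathcal A(x)$ satisfies*

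$$\tilde r(x,a)-z-2\bar u(x,a)\le f_b(x,a)\le\tilde r(x,a)+z. \tag{7}$$

*Proof.* In this proof, $\eta$ and $\omega_j$ are those of epoch $n'$. Index the data used to fit action $a$ by $i$, with contexts $x_i$ and weights $\varpi_i$. Offline estimates have weight $\eta$, and regression calls have weights $\omega_j$.

Each response is $\langle x_i,\theta_a\rangle+\delta_i$ with $|\delta_i|\le z$, plus the noise $y_i-r(x_i,a)$ in the case of a call. Hence $\bar\theta_a=\theta_a+e_a+\xi_a$, where

$$e_a=\bar V_a^{-1}\Big(-\gamma\theta_a+\sum_i\varpi_i\delta_ix_i\Big),\qquad\xi_a=\bar V_a^{-1}\sum_{\text{calls }i}\varpi_i\,(y_i-r(x_i,a))\,x_i.$$

For every $v$, Cauchy–Schwarz gives $\langle v,\bar V_ae_a\rangle\le\|v\|_{\bar V_a}(\gamma\|\theta_a\|^2+\sum_i\varpi_i\delta_i^2)^{1/2}$. Taking $v=e_a$,

$$\|e_a\|_{\bar V_a}^2\le\frac1k+z^2\eta n'+z^2\sum_{j\le n_a}\omega_j. \tag{8}$$

If epoch $n'$ has type I, then $z^2\eta n'=1$, and (8) is at most $2+\log(1+z^2n')\le3\Lambda$. In this case take $Q^*=Q_n$.

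If it has type II, take $Q^*=\bigotimes_a\mathcal N(-e_a,\bar V_a^{-1})$. Sum (8) over the $k$ actions, using $\omega_j\le k\eta$ and $\psi_{n'}^4=z^2dkm/n'$. This gives

$$\mathrm{KL}(Q^*\|Q_n)=\frac12\sum_a\|e_a\|^2_{\bar V_a}\le\frac12+z^2k\eta n'=\frac12+\frac{n'\psi_{n'}^2}{m}\le\frac{n'\rho_{n'}^2}{m}\le\frac{n\rho_n^2}{m}.$$

The rewards of regression calls are not used until their epoch ends. Therefore, conditionally on the earlier history and on all contexts, actions and coins of epoch $n'$, their noises are independent and centered. Each lies in an interval of length 2, and so is 1-subgaussian. Under this conditioning $\bar V_a$ and $e_a$ are fixed. Since calls have weights at most one,

$$\sum_{\text{calls }i}\varpi_i^2\langle x,\bar V_a^{-1}x_i\rangle^2\le\|x\|^2_{\bar V_a^{-1}}.$$

It follows that, given also $x$, the error $\langle x,\bar\theta_a+b_a-\theta_a\rangle$ is a fixed term plus a centered subgaussian variable with variance proxy $2\|x\|^2_{\bar V_a^{-1}}$. The fixed term has absolute value at most $\sqrt{3\Lambda}\|x\|_{\bar V_a^{-1}}$ in type I, and is zero in type II. Since $\beta\ge\sqrt{3\Lambda}+2\sqrt\Lambda$,

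$$|\langle x,\bar\theta_a+b_a-\theta_a\rangle|\le\beta\|x\|_{\bar V_a^{-1}}\quad\text{for all }a\in\mathcal U(x),$$

except with probability at most $2Ke^{-\Lambda}\le1/B$.

On this event, (7) holds for $a\in\mathcal U(x)$, because $|r(x,a)-\langle x,\theta_a\rangle|\le z$ and $r(x,a)-2\le-1\le r(x,a)$. For $a=a^+(x)$ it holds by definition. ∎

### C.3 The Regret of One Copy

Let $a^*(x)$ maximize $\tilde r(x,\cdot)$ on $\mathcal A(x)$. The true regret of round $t$ is at most $2\epsilon$ plus the nonnegative quantity $\tilde r(x_t,a^*(x_t))-\tilde r(x_t,a_t)$. Let $S_n$ be the expected sum of this quantity over epoch $n$. Let $W_n=\mathbb E\,\bar u(x,a^*(x))$, where $\bar u$ is computed from the fit at the *end* of epoch $n$ and $x\sim P$ is fresh.

Fix $n\ge2$. All sums below are over the rounds of epoch $n$. The losses $\hat\ell_t$ are nonnegative, so

$$\log\mathbb E_{Q_t}e^{-\nu\hat\ell_t}\le-\nu\,\mathbb E_{Q_t}\hat\ell_t+\tfrac{\nu^2}{2}\mathbb E_{Q_t}\hat\ell_t^2.$$

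The left sides sum to $\log\mathbb E_{Q_n}e^{-\nu\sum_t\hat\ell_t}$. By Jensen's inequality, this is at least $-\nu\sum_t\mathbb E_{Q^*}\hat\ell_t-\mathrm{KL}(Q^*\|Q_n)$. Thus

$$\sum_t\big(\mathbb E_{Q_t}\hat\ell_t-\mathbb E_{Q^*}\hat\ell_t\big)\le\frac{\mathrm{KL}(Q^*\|Q_n)}{\nu}+\frac\nu2\sum_t\mathbb E_{Q_t}\hat\ell_t^2. \tag{9}$$

Write $J_t(a)=\tilde r(x_t,a)+4u_t(a)\in[-1,5]$. Given the past and $x_t$, the mean of $\hat\ell_t(b)$ is $5-J_t(a_t(b))$ for $Q_t$-almost every $b$. The same holds for $Q^*$-almost every $b$, because $Q_t$ has a positive density. The conditional mean of $\mathbb E_{Q_t}\hat\ell_t^2$ is at most $72|\mathcal A(x_t)|\le144m$. Taking expectations in (9), with $\nu=\rho_n/m$ and Lemma 5, gives

$$\mathbb E\sum_t\mathbb E_{b\sim Q^*}J_t(a_t(b))\le\mathbb E\sum_tJ_t(a_t)+73\,n\rho_n. \tag{10}$$

Suppose (7) holds for $(x_t,b)$, and write $a^*=a^*(x_t)$. Since $a_t(b)$ maximizes $f_b+4u_t$,

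$$J_t(a_t(b))\ge f_b(x_t,a^*)+4u_t(a^*)-z\ge\tilde r(x_t,a^*)+4u_t(a^*)-2\bar u(x_t,a^*)-2z. \tag{11}$$

If (7) fails, the last expression exceeds the first by at most 6.

We have $\mathbb E\,\bar u(x_t,a^*)=W_{n/2}$. We also have $\mathbb E\,u_t(a^*)\ge W_n$. Indeed, $x_t$ is independent of the current matrices $V_a$, so it can be replaced by a fresh context, and these matrices only increase during the epoch.

Combining (10), (11) and Lemma 4,

$$S_n+4nW_n\le4\cdot\frac n2\,W_{n/2}+184\Lambda n\rho_n+73n\rho_n+2zn+\frac{6n}{B}\le4\cdot\frac n2\,W_{n/2}+C\Lambda n\rho_n.$$

The terms in $W$ telescope. Moreover $S_1\le2$, $W_1\le1$ and $(n/2)\rho_{n/2}\le n\rho_n/\sqrt2$. Summing over epochs $n\le\tau$, the regret in the first $\tau\le B$ rounds is at most

$$2\epsilon\tau+C\Lambda\,\tau\rho_z(m,\tau). \tag{12}$$

### C.4 Completing the Proof

Replacing $z$ by $\max\{z,1/B\}$ preserves the hypotheses and multiplies $\rho_z(m,B)$ by at most 3. So we may assume $z>0$.

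Let $\pi_j$ be the probability that a context is sent to copy $j$. For $j\ge1$ such a context has $|\mathcal U(x)|>2^{j-1}m$. Markov's inequality then gives $\pi_jm_j\le2m$, and this is also true for $j=0$.

Condition on which copy receives each of the first $B$ rounds. Copy $j$ sees $\tau_j$ i.i.d. contexts, each with at most $m_j$ unsupported actions, so (12) applies to it. The function

$$\tau\rho_z(m_j,\tau)=z\tau+\sqrt{dm_j\tau}+\min\{z\sqrt d\,\tau,\ (z^2dkm_j\tau^3)^{1/4}\}$$

is concave on $[0,\infty)$. We have $\mathbb E\tau_j=\pi_jB\le B$ and $m_j\mathbb E\tau_j\le2mB$. By Jensen's inequality, its expected value at $\tau_j$ is at most $\sqrt2\,B\rho_z(m,B)$.

There are $O(\Lambda)$ copies. The regret of the first $B$ rounds is therefore at most $2\epsilon B+C\Lambda^2B\rho_z(m,B)$. Each later round has expected regret equal to the average over the first $B$ rounds. This proves the first claim of the theorem.

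Both $\mathfrak E$ and $\mathfrak M$ satisfy the hypotheses with $z=\epsilon$, which gives the rate $\rho_\epsilon(m,B)$. For $\mathfrak E$ there are two further options:

- Treat all actions outside $\mathcal L$ as unsupported. The hypotheses hold with $z=0$ and $m=k$, which gives the rate $\epsilon+\sqrt{dk/B}$.
- Treat all actions as unsupported and $\mathcal L$ as empty. The hypotheses hold with $z=\epsilon=0$ and $m=k=K$, which gives the rate $\sqrt{dK/B}$.

The learner selects the option with the smallest bound, and its regret never exceeds $2T$. Hence $R^*(\mathfrak C)\le C\Lambda^2T\rho_{\mathfrak C}$ for both classes. The matching lower bound is Theorem 1. ∎
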